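# A peeling threshold for the penalized fusion algorithm in functional biclustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized fusion biclusters a matrix of noisy curves by penalizing all differences between rows and between columns. Existing theory shows that the oracle estimator is a local minimizer of the criterion. We determine when the accompanying ADMM algorithm finds it, when started from curve-by-curve fits and run to a small tolerance. The numbers of rows and columns grow proportionally, with a fixed number of clusters of proportional sizes.

For common observation times, a fixed basis, and error covariances that depend only on the block, the output is described by peeling a weighted bipartite graph. Apart from finitely many tuning values, the algorithm approaches the oracle estimator exactly when $\Gamma<\lambda<\Delta$. Here $\lambda$ is the range of the penalty, $\Delta$ is the cluster separation, and $\Gamma^2$ is a weighted degeneracy of the matrix of block variances. The required separation thus does not shrink as the matrix grows. For independent random times, Gaussian errors, a growing spline basis and a bounded smoothing parameter, the algorithm gives no consistent estimator, however the fusion parameter is chosen.

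*AMS 2020 subject classifications:* primary 62H30; secondary 62R10, 90C26

*Keywords:* ADMM, Biclustering, Functional data, Graph cores, Penalized fusion

## 1. Introduction

Time-course experiments record a few measurements on every covariate of every sample. The data form a matrix of curves, and biclustering looks for groups of rows and columns on which the mean curve is constant. Fang, Chen, Ma and Zhang [10] expand each curve in splines and place concave penalties on all row and column differences. Their Theorem 2 says that the oracle estimator, which knows the clusters, is a local minimizer with probability tending to one. Consider $N$ rows, $q\asymp N$ columns, $p$ basis functions and a fixed number of clusters of proportional sizes. The theorem then only needs the distance between mean curves to be of larger order than $p^{1/2}\log N/N$.

The estimate that a user obtains is the output of an algorithm, the alternating direction method of multipliers (ADMM). The natural improvement of the theorem is to replace "a local minimizer" by that output. This article establishes how far that improvement can go.

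Concave pairwise fusion was developed for subgroup analysis by Ma and Huang [12] and for longitudinal profiles by Zhu and Qu [17]. Stokell et al. [15] observed that the local minimizer theorem of [12] holds at separations too small for any estimator to recover the groups. For sparse estimation, Fan et al. [9] proved that the local linear approximation (LLA) of [18] reaches the oracle estimator if the initial error is below the tuning parameter in every coordinate. Two-way fusion goes back to convex biclustering [6]. More recently, Rosen et al. [13] gave finite-sample bounds and convergence to a stationary point for a biconvex criterion, and Cai et al. [5] proved recovery when the fusion weights come from a preliminary variational fit. To our knowledge, matching necessary and sufficient conditions have not been given for the output of a two-way concave fusion algorithm.

We obtain such conditions for the algorithm of [10], including its initial value and stopping rule, in the proportional regime above. With common observation times, the mechanism is a cascade. Fusing a row cluster removes its noise from every column. This may bring a column cluster within reach of the penalty, and fusing that cluster removes noise from every row. The cascade halts at the core, in the sense of [1,14], of a graph weighted by the noise variances. The algorithm can therefore succeed from initial errors far larger than a condition like that of [9] allows. It nevertheless needs a separation of constant order, and we find the constant. With independent random times and Gaussian errors, in a setting covered by the theory of [10], no fixed separation suffices.

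Section 2 describes the setting and states the results. Section 3 works through four examples, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. Methods

### 2.1. Data and model settings

Row $i\le N$ belongs to cluster $a(i)\le K_r$, and column $j\le q$ to cluster $b(j)\le K_c$. We observe
$$Y_{ijk}=g_{a(i)b(j)}(t_{ijk})+\epsilon_{ijk},\qquad k=1,\dots,n.$$
Throughout, $n$, $K_r\ge2$, $K_c\ge 2$ and the functions $g_{ab}$ are fixed, and $N/q$ has a finite positive limit. The cluster sizes satisfy $N_a/N\to\pi_a>0$ and $q_b/q\to\pi'_b>0$.

Let $U_{ij}$ be the $n\times p$ matrix of basis functions evaluated at the times of curve $(i,j)$. Let $\alpha^\top D\alpha$ be the sum of squared second differences of $\alpha\in\mathbb R^p$. For an array $\beta=(\beta_{ij})$ of vectors in $\mathbb R^p$, put
$$Q(\beta)=\frac12\sum_{i,j}\big(\|Y_{ij}-U_{ij}\beta_{ij}\|^2+\gamma_1\beta_{ij}^\top D\beta_{ij}\big).$$
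Its minimizer consists of the curve-by-curve fits
$$\beta^0_{ij}=A_{ij}^{-1}U_{ij}^\top Y_{ij},\qquad A_{ij}=U_{ij}^\top U_{ij}+\gamma_1D.$$
The oracle estimator $\hat\beta^{or}$ minimizes $Q$ over arrays that are constant on the true blocks.

We write $\|\cdot\|$ for the Euclidean norm. For a list $x$ of $k$ vectors, such as a row, a column or a whole array, $|x|=k^{-1/2}\|x\|$ is the root mean square. Distances between rows or columns always refer to $|\cdot|$. Finally, $\|\beta\|_*$ is the largest value of $|\cdot|$ over the rows and columns of $\beta$.

### 2.2. The fusion criterion

Let $p_\tau(t,\gamma)=\int_0^t(\gamma-x/\tau)_+dx$ be the minimax concave penalty [16], and define
$$L(\beta)=Q(\beta)+\sum_{i<i'}p_\tau\Big(\|\beta_{i\cdot}-\beta_{i'\cdot}\|,\frac{\sqrt q\,\lambda_r}{\tau}\Big)+\sum_{j<j'}p_\tau\Big(\|\beta_{\cdot j}-\beta_{\cdot j'}\|,\frac{\sqrt N\lambda_c}{\tau}\Big).$$
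Two rows attract each other only when their distance is below $\lambda_r$, and two columns only when theirs is below $\lambda_c$. We call $\lambda_r$ and $\lambda_c$ the *ranges*. The criterion of [10], with fusion parameter $\gamma_2$, has the common range
$$\lambda_r=\lambda_c=\lambda=\tau\gamma_2/\sqrt q.$$

### 2.3. Computation

Let $B\beta=(B_r\beta,B_c\beta)$ list the differences over all pairs of rows and all pairs of columns, and let $A$ act on entry $(i,j)$ by $A_{ij}$. Fix $\tau$ and $\theta$ with $\tau\theta>1$; the values used in [10] are $\tau=3$ and $\theta=1$. Define the continuous function
$$\rho(t)=\min\Big\{1,\frac{(1-t)_+}{(\tau\theta-1)t}\Big\},\qquad \rho(0)=1.$$
It equals one for $t\le1/(\tau\theta)$ and vanishes exactly for $t\ge1$.

Write the Lagrange multipliers as $-\theta u$. Algorithm 1 of [10] starts from $\eta^0=B\beta^0$ and $u^0=0$, and iterates
$$
\begin{aligned}
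\beta^{m+1}&=(A+\theta B^\top B)^{-1}\{A\beta^0+\theta B^\top(\eta^m-u^m)\}, & z^{m+1}&=B\beta^{m+1}+u^m,\\
u^{m+1}_{ii'}&=\rho(|z^{m+1}_{ii'}|/\lambda_r)\,z^{m+1}_{ii'}, & \eta^{m+1}&=z^{m+1}-u^{m+1}.
\end{aligned}\tag{1}
$$
Column pairs are updated in the same way with $\lambda_c$. Following [3], the algorithm returns $\hat\beta=\beta^m$ at the first $m\ge1$ such that, for both $d=r$ and $d=c$,
$$
\begin{aligned}
\|B_d\beta^m-\eta_d^m\|&\le(\dim\eta_d)^{1/2}\epsilon^{abs}+\epsilon^{rel}\max\{\|B_d\beta^m\|,\|\eta_d^m\|\},\\
\theta\|B_d^\top(\eta_d^m-\eta_d^{m-1})\|&\le(Nqp)^{1/2}\epsilon^{abs}+\epsilon^{rel}\theta\|B_d^\top u_d^m\|.
\end{aligned}\tag{2}
$$
Here $\epsilon^{abs},\epsilon^{rel}>0$. We call $\mathrm{tol}=\max\{p^{1/2}\epsilon^{abs},\epsilon^{rel}\}$ the *tolerance*.

### 2.4. Statistical properties

We first consider curves observed on a common schedule, as in the gene expression studies analyzed in [10].

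**(T1)** The times $t_{ijk}=t_k$, the basis, $\gamma_1$, $\epsilon^{abs}$ and $\epsilon^{rel}$ are fixed, and the common matrix $A_{ij}$ is positive definite. The error vectors $\epsilon_{ij}$ are independent and centered, with uniformly bounded twelfth moments. Their covariance matrices are fixed and depend only on the block.

Under (T1), on block $(a,b)$ we have $\beta^0_{ij}=\mu_{ab}+\xi_{ij}$, with $\xi_{ij}$ centered. Define
$$v_{ab}=\mathrm E\|\xi_{ij}\|^2,\qquad \Delta_r^2=\min_{a\ne a'}\sum_b\pi'_b\|\mu_{ab}-\mu_{a'b}\|^2,\qquad \Delta_c^2=\min_{b\ne b'}\sum_a\pi_a\|\mu_{ab}-\mu_{ab'}\|^2.$$
As part of (T1), we assume that all these numbers are positive.

For a set $\mathcal A$ of row clusters and a set $\mathcal B$ of column clusters, define the *scores*
$$S_a(\mathcal B)=2\sum_{b\in\mathcal B}\pi'_bv_{ab},\qquad S'_b(\mathcal A)=2\sum_{a\in\mathcal A}\pi_av_{ab}.$$
Start with all clusters. Repeatedly delete from $\mathcal A$ any $a$ with $S_a(\mathcal B)<\lambda_r^2$, and from $\mathcal B$ any $b$ with $S'_b(\mathcal A)<\lambda_c^2$. The pair $(\mathcal A^*,\mathcal B^*)$ that survives this peeling is the *core*. Scores are monotone, so the core is the largest pair that permits no deletion, and the order of deletion is irrelevant. If one of its two sets is empty, so is the other.

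The ranges are *regular* if $S_a(\mathcal B^*)>\lambda_r^2$ for all $a\in\mathcal A^*$ and $S'_b(\mathcal A^*)>\lambda_c^2$ for all $b\in\mathcal B^*$. This holds whenever each range avoids a certain finite set, and it always holds if the core is empty.

Let $P$ average the rows within each deleted row cluster and the columns within each deleted column cluster. If the core is empty, then $P\beta^0=\hat\beta^{or}$.

**Theorem 1.** *Assume (T1), and fix regular ranges $\lambda_r\in(0,\Delta_r)$ and $\lambda_c\in(0,\Delta_c)$. For every $\delta>0$ and every sufficiently small tolerance, the following hold with probability tending to one.*

*(i) The algorithm stops within $O(\log N)$ iterations, and $\|\hat\beta-P\beta^0\|_*\le\delta$.*

*(ii) If (1) is restarted from $\eta=B\hat\beta$, $u=0$ and run without stopping, its iterates converge geometrically to $P\beta^0$.*

*(iii) Two rows of $P\beta^0$ coincide if they lie in the same deleted cluster, and otherwise their distance exceeds $\lambda_r$. The same holds for columns with $\lambda_c$.*

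*Moreover, in probability,*
$$|P\beta^0-\hat\beta^{or}|^2\longrightarrow\sum_{a\in\mathcal A^*}\sum_{b\in\mathcal B^*}\pi_a\pi'_bv_{ab}.\tag{3}$$

Thus each deleted cluster is recovered, and each cluster of the core is returned as singletons. The same core governs LLA, which repeatedly minimizes $L$ with each penalty replaced by its tangent at the current pairwise norm.

**Proposition 1.** *In the setting of Theorem 1, suppose that no $S_a(\mathcal B)$ equals $\lambda_r^2$ and no $S'_b(\mathcal A)$ equals $\lambda_c^2$. With probability tending to one, LLA started from $\beta^0$ reaches $P\beta^0$ within $K_r+K_c$ steps and stays there.*

For a common range $\lambda$, the core is empty exactly when $\lambda>\Gamma$, where
$$\Gamma^2=\max_{\mathcal A\ne\emptyset,\ \mathcal B\ne\emptyset}\ \min\Big\{\min_{a\in\mathcal A}S_a(\mathcal B),\ \min_{b\in\mathcal B}S'_b(\mathcal A)\Big\}.\tag{4}$$
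This is a weighted version of the degeneracy of a graph. Put $\Delta=\min(\Delta_r,\Delta_c)$.

We say that the algorithm *succeeds* if, for every $\delta>0$ and every sufficiently small tolerance, it stops with $\|\hat\beta-\hat\beta^{or}\|_*\le\delta$ with probability tending to one. It *fails* if, for some $\delta>0$ and every sufficiently small tolerance, the probability that it stops with $|\hat\beta-\hat\beta^{or}|\le\delta$ tends to zero.

**Theorem 2.** *Assume (T1) and $\lambda_r=\lambda_c=\lambda$.*

*(i) The algorithm succeeds at every fixed $\lambda$ with $\Gamma<\lambda<\Delta$.*

*(ii) It fails at every fixed $\lambda>\Delta$ and at every fixed regular $\lambda<\min(\Gamma,\Delta)$.*

*(iii) If all $v_{ab}$ equal $v$, then $\Gamma^2=2v$. If also $\Delta^2<2v$, failure holds simultaneously for all $\lambda>0$, and hence for every data-dependent choice of $\gamma_2$.*

So there is an interval of successful ranges if and only if $\Delta>\Gamma$. The next condition describes random observation times and a growing basis.

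**(T2)** We have $n\ge2$. The times are independent, with a common density on $[0,1]$ that is bounded above and away from zero. The errors are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, independent of the times. The $g_{ab}$ are continuous and pairwise distinct. The basis is $p^{1/2}$ times the B-splines of a fixed order, at least two, on equally spaced knots. Finally, $p\to\infty$, and $\gamma_1\in(0,1]$ is a deterministic sequence.

The factor $p^{1/2}$ makes coefficient norms comparable to $L^2$ norms. Condition (T2) is compatible with the assumptions of both theorems of [10]. It suffices to take Hölder curves of order $\kappa>3/2$, $N^{1/\kappa}\ll p\ll N^{2/3}$, $\gamma_1=o(1/N)$ and $p^{1/2}\log N/N\ll\lambda\ll1$.

**Theorem 3.** *Assume (T2) and a common range. Let $\hat g_{ij}$ be the spline with coefficients $\hat\beta_{ij}$. There is $\delta>0$ such that, if $\mathrm{tol}\le\delta$, then with probability tending to one*
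$$\frac1{Nq}\sum_{i,j}\int_0^1\{\hat g_{ij}(t)-g_{a(i)b(j)}(t)\}^2dt\ \ge\ \delta$$
*simultaneously for every $\gamma_2>0$ at which the algorithm stops. If $\lambda$ is bounded, then with probability tending to one the algorithm returns $\beta^0$, in which every row and column is a singleton.*

In particular, under (T2), every tuning sequence permitted by Theorem 2 of [10] leaves the algorithm at its initial value with probability tending to one.

## 3. Examples

All four examples assume (T1).

**Example 1 (white noise).** Let the errors have covariance $\sigma^2I$, and put $H=A_{ij}^{-1}U_{ij}^\top$. Then $v=\sigma^2\|H\|_F^2$. If $U_{ij}^\top U_{ij}=nI$ and $\gamma_1=0$, the threshold is $\Delta^2=2p\sigma^2/n$. In general $\|Hf\|\le\|H\|_F\|f\|$, so Theorem 2(iii) applies as soon as two row clusters satisfy
$$\sum_b\pi'_b\sum_{k=1}^n\{g_{ab}(t_k)-g_{a'b}(t_k)\}^2<2\sigma^2.$$
In that case the algorithm fails for every $\gamma_2$, whichever basis and smoothing parameter are used in (T1).

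**Example 2 (the cost of a common range).** Suppose all $v_{ab}=v$ and $\Delta_r^2<2v<\Delta_c^2$. Every common range fails. By Theorem 1, separate ranges with $\sqrt{2v}<\lambda_c<\Delta_c$ and $0<\lambda_r<\Delta_r$ succeed, however small the fixed value $\Delta_r$ is. The columns fuse first and remove the noise from the rows. Tying the two penalties together can thus raise the required row separation by an arbitrarily large factor.

**Example 3 (success from a poor start).** Let $K_r=K_c=2$ and $\pi_1=\pi'_1=1/V$ with $V>1$. Let $v_{22}=1$, and let the other variances equal $V$. Two rows of cluster 1 start at distance about $\sqrt{2V}$, as do two columns of cluster 1. Yet (4) gives $\Gamma^2=4-2/V$. Any $\lambda\in(2,\Delta)$ therefore succeeds, for every $V$. When $V$ is large relative to $\Delta_r^2$, the rows of cluster 1 start farther from one another than from the rows of cluster 2.

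**Example 4 (partial recovery).** Let $K_r=K_c=2$ with equal proportions. Let $v_{11}=V>2$, and let the other variances equal one. Then $\Gamma^2=V$. For $2<\lambda^2<\min(V,\Delta^2)$, the core is the block $(1,1)$. The two quiet clusters are recovered, the two noisy ones break into singletons, and the limit in (3) is $V/4$.

## 4. Discussion

The barrier in Theorem 2 is not statistical. By Lemma 1 below, the statistic $\max_{k\ne i,i'}q^{-1}|\langle\beta^0_{i\cdot}-\beta^0_{i'\cdot},\beta^0_{k\cdot}\rangle|$, of the type used in [4], is $o(1)$ within row clusters and at least $\Delta_r^2/2-o(1)$ between them. It separates the clusters for every fixed $\Delta_r>0$.

Nor does success come from minimizing $L$ globally. For fixed $\lambda$, $L(\hat\beta^{or})$ has order $N^3$, whereas $L(0)=O(N^2)$ in probability. The algorithm succeeds because it stays near the block means of its initial value.

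Several cases remain open. We have not treated the finitely many exceptional ranges, so with unequal variances the lower bound is not simultaneous in $\lambda$. The exact threshold is proved for common times and $N\asymp q$. It does not cover a fixed number of columns or missing measurements, both of which occur in the simulations of [10].

## Appendix A. Proofs

Constants $C,c_0,c_1>0$ do not depend on $N$ or on the iteration number. Put $M=N+q$, $\mathcal L=B^\top B/M$ and $\tilde A=A/(\theta M)$. Set $u^{-1}=0$, and define the residuals
$$r^m=B\beta^m-\eta^m=u^m-u^{m-1},\qquad s^m=\theta B^\top(\eta^m-\eta^{m-1}).$$
Rearranging (1) gives
$$A(\beta^m-\beta^0)+\theta B^\top u^m+s^m=0\qquad(m\ge1),\tag{A.1}$$
$$(\tilde A+\mathcal L)(\beta^{m+1}-\beta^0)=\mathcal L(\beta^m-\beta^0)-M^{-1}B^\top(2u^m-u^{m-1})\qquad(m\ge0).\tag{A.2}$$

Until the end of the proof of Proposition 1, we work in the setting of Theorem 1.

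**Pair arrays.** Regard $u_r$ as an array with one row per pair and $q$ columns, and $u_c$ similarly. Put $\|u\|_*=\max(\|u_r\|_*,\|u_c\|_*)$. Call a pair *inner* if both its members lie in the same deleted cluster. Let $F=(F_r,F_c)$ agree with $B$ on inner pairs and vanish on the others. By the triangle and Cauchy–Schwarz inequalities, $B$, $F$, $B^\top/M$ and $F^\top/M$ are bounded in $\|\cdot\|_*$, uniformly in $N$.

**Modes.** Let $E_0$ average over all rows. For $1\le a\le K_r$, let $E_a$ center the rows within cluster $a$ and set the other rows to zero. Put $E_{K_r+1}=I-\sum_{a=0}^{K_r}E_a$. Define $E'_b$ likewise for columns.

The products $E_aE'_b$, which we call *modes*, are mutually orthogonal projections with sum $I$. Each factor is a difference of two contractions for $\|\cdot\|_*$, so each mode has norm at most 4. Under (T1), all modes commute with $A$. We have
$$\mathcal L=\frac NM(I-E_0)+\frac qM(I-E'_0),\qquad \mathcal G:=\frac{F^\top F}M=\sum_{a\text{ deleted}}\frac{N_a}ME_a+\sum_{b\text{ deleted}}\frac{q_b}ME'_b.$$
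On each mode, $\mathcal L$ and $\mathcal G$ act as scalars $l\ge g\ge0$. Each scalar is identically zero or has a positive limit. Only $E_0E'_0$ has $l=0$, and $P$ is the sum of the modes with $g=0$.

**Lemma 1.** *Under (T1), with probability tending to one, the following holds for all $b$ and all $i\ne i'$. The averages over $j$ in cluster $b$ of $\xi_{ij}$, of $\|\xi_{ij}\|^2-v_{a(i)b}$ and of $\xi_{ij}^\top\xi_{i'j}$ have norm at most $N^{-1/12}$. The same holds with rows and columns exchanged.*

**Proof.** Each average has order $N$ independent centered terms with bounded sixth moments, so its sixth moment is $O(N^{-3})$. By Markov's inequality, each bound fails with probability $O(N^{-5/2})$. There are $O(N^2)$ averages. □

We now work on this event. For arrays, $o(1)$ refers to $\|\cdot\|_*$. For a fixed $K_r\times K_c$ matrix $x$, let $x\circ\xi$ have entries $x_{a(i)b(j)}\xi_{ij}$, and let $\mu$ have entries $\mu_{a(i)b(j)}$. Consider two distinct rows of $\mu+x\circ\xi$ in clusters $a$ and $a'$, possibly equal. Uniformly over such rows, their squared distance is
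$$\sum_b\pi'_b\big(\|\mu_{ab}-\mu_{a'b}\|^2+x_{ab}^2v_{ab}+x_{a'b}^2v_{a'b}\big)+o(1).\tag{A.3}$$
The analogous formula holds for columns. Also,
$$x\circ\xi=\sum_{a=1}^{K_r}\sum_{b=1}^{K_c}E_aE'_b(x\circ\xi)+o(1),\tag{A.4}$$
and $l=1$ on these modes. If $x^*$ is the indicator of $\mathcal A^*\times\mathcal B^*$, then
$$P\beta^0=\mu+x^*\circ\xi+o(1),\qquad\hat\beta^{or}=\mu+o(1).\tag{A.5}$$

**A reduced recursion.** We track the iterates by a recursion of fixed dimension, in the spirit of state evolution [2]. Let $\omega_a=\lim N_a/M$ and $\omega'_b=\lim q_b/M$, so that $\omega_a+\omega'_b<1$. Put
$$[x]_a=\Big(2\sum_b\pi'_bv_{ab}x_{ab}^2\Big)^{1/2},\qquad [x]'_b=\Big(2\sum_a\pi_av_{ab}x_{ab}^2\Big)^{1/2}.$$
Starting from $x^0_{ab}=1$ and $y^0=y^{-1}=w^0=w^{-1}=0$, define
$$
\begin{aligned}
x^{m+1}_{ab}&=x^m_{ab}-\omega_a(2y^m-y^{m-1})_{ab}-\omega'_b(2w^m-w^{m-1})_{ab},\\
y^{m+1}_{ab}&=\rho\big([x^{m+1}+y^m]_a/\lambda_r\big)\,(x^{m+1}+y^m)_{ab},\\
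w^{m+1}_{ab}&=\rho\big([x^{m+1}+w^m]'_b/\lambda_c\big)\,(x^{m+1}+w^m)_{ab}.
\end{aligned}\tag{A.6}
$$
For $m\ge1$, let
$$R_m=\max_{a,b}\big\{|y^m_{ab}-y^{m-1}_{ab}|+|w^m_{ab}-w^{m-1}_{ab}|+|\omega_ay^m_{ab}+\omega'_bw^m_{ab}|\big\}.$$

**Lemma 2.** *(i) For all $m$, we have $x^m_{ab}=1$ on the core, $y^m_{ab}=0$ for $a\in\mathcal A^*$, and $w^m_{ab}=0$ for $b\in\mathcal B^*$.*

*(ii) The three sequences are bounded, $x^m\to x^*$, and $R_m\to0$.*

*(iii) If $R_m=0$, then $x^m=x^*$.*

**Proof.** (i) If the claim holds through step $m$, then $x^{m+1}=1$ on the core. For $a\in\mathcal A^*$, this gives $[x^{m+1}+y^m]_a^2\ge S_a(\mathcal B^*)>\lambda_r^2$, so $y^{m+1}_{a\cdot}=0$. Columns are treated in the same way.

(ii) We use the Douglas–Rachford form of ADMM [8], separately in each block. Fix $(a,b)$, and give $\mathbb R^3$ the inner product with weights $(1-\omega_a-\omega'_b,\ \omega_a,\ \omega'_b)$. For $m\ge1$, set
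$$h^m=(h_0,h_1,h_2)=(x^m,\ x^m+y^{m-1},\ x^m+w^{m-1})_{ab}.$$
Write $y^m_{ab}=\rho_1h_1$ and $w^m_{ab}=\rho_2h_2$, where $\rho_1,\rho_2\in[0,1]$ are the factors in (A.6). Put $\tilde h=(h_0,(1-2\rho_1)h_1,(1-2\rho_2)h_2)$. Then (A.6) reads
$$x^{m+1}_{ab}=\langle\mathbf 1,\tilde h\rangle,\qquad h^{m+1}=\tfrac12(h^m+O\tilde h),$$
where $O=2\mathbf 1\langle\mathbf 1,\cdot\rangle-I$ is an isometry. The parallelogram law gives
$$\|h^{m+1}\|^2+\|h^{m+1}-h^m\|^2=\|h^m\|^2-2\omega_a\rho_1(1-\rho_1)h_1^2-2\omega'_b\rho_2(1-\rho_2)h_2^2.\tag{A.7}$$
Since $h^1=\mathbf 1$, we obtain $\|h^m\|\le1$, $|x^{m+1}_{ab}|\le\|\tilde h\|\le1$ and $h^{m+1}-h^m\to0$. Hence the three sequences are bounded and their increments tend to zero. The first line of (A.6) then gives $R_m\to0$.

Taken over all blocks, the update of $h$ is continuous, so every limit point is a fixed point. Consider one, and call its first component $x$. At this point (A.7) gives $\rho_1(1-\rho_1)h_1=0$, and the fixed point equation gives $x_{ab}=(1-\rho_1)h_1$. The factor $\rho_1$ depends only on $a$. There are therefore two possibilities for each row cluster:

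- $\rho_1>0$, and then $x_{a\cdot}=0$;
- $\rho_1=0$, and then $h_1=x_{ab}$ for all $b$, so that $[x]_a\ge\lambda_r$.

The same dichotomy holds for column clusters.

Now use induction along the order of deletion. Suppose $a$ is deleted when the surviving column clusters are $\mathcal B$. By induction, $x_{ab}=0$ for $b\notin\mathcal B$. Since $|x_{ab}|\le1$, we get $[x]_a^2\le S_a(\mathcal B)<\lambda_r^2$, and so $x_{a\cdot}=0$. Deleted columns are treated in the same way. Together with (i), this shows that every limit point has $x=x^*$.

(iii) If $R_m=0$, then $h^{m+1}=h^m$ in every block, so the sequence is constant from step $m$ on. □

**Lemma 3.** *For each fixed $m$ and all large $N$, $u^m$ vanishes outside the inner pairs, $P\beta^m=P\beta^0$, and*
$$\beta^m=\mu+x^m\circ\xi+o(1),\qquad u_r^m=F_r(y^m\circ\xi)+o(1),\qquad u_c^m=F_c(w^m\circ\xi)+o(1).$$

**Proof.** The claim holds at $m=0$. Suppose it holds through step $m$. Then $B^\top$ can be replaced by $F^\top$ in (A.2). Since $PF^\top=0$ and $P$ commutes with $\tilde A+\mathcal L$, we get $P\beta^{m+1}=P\beta^0$.

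By (A.4), Lemma 2(i) and the formulas for $\mathcal L$ and $\mathcal G$, the right side of (A.2) is $(x^{m+1}-1)\circ\xi+o(1)$. Its component in $E_0E'_0$ is exactly zero. On every other mode, $(\tilde A+\mathcal L)^{-1}=l^{-1}I+O(1/N)$. Another use of (A.4) gives the expression for $\beta^{m+1}$.

Next apply (A.3) to $z^{m+1}=B\beta^{m+1}+u^m$. There are three kinds of row pairs.

- For rows in different clusters, $|z^{m+1}_{ii'}|\ge\Delta_r-o(1)>\lambda_r$. Hence $u^{m+1}_{ii'}=0$.
- For rows in the same core cluster $a$, $|z^{m+1}_{ii'}|^2\ge S_a(\mathcal B^*)-o(1)>\lambda_r^2$. Again $u^{m+1}_{ii'}=0$.
- On the inner pairs, $z_r^{m+1}=F_r((x^{m+1}+y^m)\circ\xi)+o(1)$. Within cluster $a$, $|z^{m+1}_{ii'}|=[x^{m+1}+y^m]_a+o(1)$ uniformly.

Continuity of $\rho$ now gives the expression for $u_r^{m+1}$. Column pairs are treated in the same way. □

Lemma 3 covers a fixed number of steps. The next lemma controls all later steps once the multipliers are small.

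**Lemma 4.** *There are $\delta_1>0$ and $\vartheta\in(0,1)$ with the following property for large $N$. Put $e^k=\beta^k-P\beta^0$. Suppose that $Pe^m=0$, that $u^m$ and $u^{m-1}$ vanish outside the inner pairs, and that*
$$\|e^m\|_*+\|u^m\|_*+\|u^{m-1}\|_*\le\delta'\le\delta_1.$$
*Then for all $k>m$,*
$$\|e^k\|_*\le C(\delta'+N^{-1})\vartheta^{k-m},\qquad Pe^k=0,\qquad r^k=Fe^k,\qquad\eta^k=(B-F)\beta^k.$$

**Proof.** First consider the linear iteration in which $\rho$ is replaced by one on inner pairs and by zero on the others. Then $u^k=u^{k-1}+Fe^k$ for $k>m$, and $Pe^k=0$ as in Lemma 3. Put
$$f^k=M^{-1}F^\top u^k-\tilde A(\beta^0-P\beta^0),$$
so that $Pf^k=0$. By (A.2), $\|e^{m+1}\|_*+\|f^{m+1}\|_*\le C(\delta'+N^{-1})$, and for $k>m$,
$$(\tilde A+\mathcal L)e^{k+1}=(\mathcal L-\mathcal G)e^k-f^k,\qquad f^{k+1}=f^k+\mathcal Ge^{k+1}.$$
Only modes with $g>0$ occur. On each such mode, and along each eigenvector of $A_{ij}$, the update is a $2\times2$ matrix. With $l$ and $g$ now denoting their limits, this matrix converges to
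$$\begin{pmatrix}t&-1/l\\ gt&t\end{pmatrix},\qquad t=1-g/l\in[0,1).$$
The limit has trace $2t$ and determinant $t$, so its eigenvalues have modulus $t^{1/2}<1$. There are finitely many such matrices. For large $N$, their $k$th powers are therefore bounded by $C\vartheta^k$ for some $\vartheta<1$. This gives the bound on $e^k$. Summing it gives $\|u^k\|_*\le C(\delta'+N^{-1})$.

On inner pairs, $|z^k|\le C(\delta'+N^{-1})$. For small $\delta_1$, this lies in the region where $\rho=1$. On every other pair, $z^k$ is within $C(\delta'+N^{-1})$ of the corresponding difference of $P\beta^0$. By (A.3), (A.5) and regularity, that difference exceeds the range by a fixed margin, so $\rho=0$. By induction on $k$, the linear iteration coincides with (1). □

**Proof of Theorem 1.** Part (iii) and formula (3) follow from Lemma 1, (A.3) and (A.5). For the rest, we may assume $\delta\le\delta_1$.

For a fixed $m$, Lemma 3 shows that each quantity on the left below lies between positive constant multiples of the one on the right, up to $o(1)$:
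$$
\begin{array}{lcl}
N^{-3/2}\|r_r^m\| &\text{and}& \max_{a,b}|y^m_{ab}-y^{m-1}_{ab}|,\\
N^{-2}\|B_r^\top u_r^m\| &\text{and}& \max_{a,b}|y^m_{ab}|,\\
N^{-2}\|B^\top u^m\| &\text{and}& \max_{a,b}|\omega_ay^m_{ab}+\omega'_bw^m_{ab}|.
\end{array}\tag{A.8}
$$
The first two lines also hold for columns, with $w$ in place of $y$.

*The algorithm does not stop too early.* If (2) holds at a fixed step $m$, then $\|r^m\|\le C\,\mathrm{tol}\,N^{3/2}$ and $\|s^m\|\le C\,\mathrm{tol}\,N^2$. By (A.1), $\theta\|B^\top u^m\|\le\|s^m\|+O(N)$. Hence (A.8) gives $R_m\le C\,\mathrm{tol}+o(1)$.

Choose $T$ such that $\|(x^m-x^*)\circ\xi\|_*\le\delta/2$ for all $m\ge T$. Take the tolerance so small that $C\,\mathrm{tol}$ is below every positive $R_m$ with $m<T$. By Lemmas 2(iii) and 3, stopping at any fixed step then gives $\|\hat\beta-P\beta^0\|_*\le\delta$ for large $N$.

*The algorithm stops.* Suppose first that $(y^m,w^m)\to0$. By Lemma 3, Lemma 4 applies at a sufficiently late fixed step, with $\delta'$ as small as we wish. All later iterates are then within $\delta$ of $P\beta^0$. The left sides of (2) are $O(N^2\vartheta^k)$ at step $k$, so they fall below the absolute tolerances within $O(\log N)$ steps.

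Otherwise, the row and column multipliers cancel in the limit without vanishing. Since $\omega_ay^m_{ab}+\omega'_bw^m_{ab}\to0$, both $\max|y^m_{ab}|$ and $\max|w^m_{ab}|$ stay away from zero along some subsequence. At any fixed step of this subsequence, (A.8) shows that the right sides of the two lines of (2) are at least $c_0\epsilon^{abs}N^{3/2}$ and $c_0\epsilon^{rel}N^2$. Divide the left sides by $N^{3/2}$ and $N^2$. By Lemma 3, the results are bounded, up to $o(1)$, by $C$ times the increments of $(x,y,w)$ at steps $m-1$ and $m$. These increments tend to zero. So (2) holds at some fixed step for all large $N$. This proves (i).

In both cases $P\hat\beta=P\beta^0$. After the restart, (A.2) holds with $\beta^m=\hat\beta$ and $u^m=u^{m-1}=0$. Lemma 4 gives (ii). □

**Proof of Proposition 1.** Peel in rounds, deleting all eligible clusters at once. Let $P_k$, $F_k$ and $\mathcal G_k$ be defined as $P$, $F$ and $\mathcal G$, using the clusters deleted in the first $k$ rounds.

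Suppose the $k$th LLA iterate is $P_k\beta^0$, as it is for $k=0$. By (A.3), the pairs within range are exactly those inside clusters deleted in the first $k+1$ rounds, and they are within range by a fixed margin. The next convex problem therefore gives these pairs weights at least $c_0N^{1/2}$, and gives all other pairs weight zero. Define
$$\phi=M^{-1}F_{k+1}\mathcal G_{k+1}^{+}A(\beta^0-P_{k+1}\beta^0),$$
where $+$ denotes the pseudoinverse. Then $A(P_{k+1}\beta^0-\beta^0)+F_{k+1}^\top\phi=0$. Moreover $\|\phi\|_*=O(1/N)$, so each pair of $\phi$ has Euclidean norm $O(N^{-1/2})$. Thus $\phi$ is a valid subgradient, and $P_{k+1}\beta^0$ is the unique minimizer. Peeling ends within $K_r+K_c$ rounds. □

The next lemma is deterministic and does not require common times. Let $d_0$ be the smallest distance between two rows or two columns of $\beta^0$.

**Lemma 5.** *Let $\lambda_r=\lambda_c=\lambda$.*

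*(i) If $\lambda\le d_0$, the algorithm returns $\beta^0$. For large $N$, every array $\beta^*$ that is constant on the true blocks satisfies $|\beta^0-\beta^*|\ge d_0/3$.*

*(ii) Fix $C_0>1$. Suppose that $|Y|\le C_0$ and $|\beta^*|\le C_0$. Suppose also that at least $N^2/C_0$ pairs of rows or columns of $\beta^*$ have distance between $1/C_0$ and $\min(C_0,\lambda-1/C_0)$. There is $\delta>0$, independent of $\lambda$ and $p$, such that if $\mathrm{tol}\le\delta$ and $N\ge1/\delta$, every iterate satisfying (2) has $|\beta^m-\beta^*|>\delta$.*

**Proof.** (i) We have $\beta^1=\beta^0$, $u^1=0$ and $\eta^1=\eta^0$, so (2) holds at once. In each row cluster, at most one row of $\beta^0$ is at distance less than $d_0/2$ from the common row of $\beta^*$. Hence $|\beta^0-\beta^*|^2\ge(1-K_r/N)d_0^2/4$.

(ii) Drop the index $m$, and suppose that $|\beta-\beta^*|\le\delta\le1/2$. Then $\|\beta\|\le CN$. The operator norm of $B$ is $M^{1/2}$, and every pair has $|u|\le\lambda$, so $\|u\|\le C\lambda N^{3/2}$. Since $\lambda\ge2/C_0$, rule (2) gives
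$$\|r\|\le C\delta N^{3/2},\qquad\|s\|\le C\delta\lambda N^2.$$
Also $\langle A(\beta^0-\beta),\beta\rangle\le\langle A\beta^0,\beta^0\rangle/4\le\|Y\|^2/4$. Taking the inner product of (A.1) with $\beta$ yields
$$\theta\langle u,\eta\rangle\le\|Y\|^2/4+\|s\|\|\beta\|+\theta\|u\|\|r\|\le C\delta\lambda N^3.\tag{A.9}$$

On the other hand, $\|\eta-B\beta^*\|\le C\delta N^{3/2}$. For small $\delta$, at least half of the specified pairs therefore have $|\eta|$ within $1/(2C_0)$ of their distance in $\beta^*$. For such a pair, $|\eta|\ge1/(2C_0)$ and
$$\lambda-|\eta|\ge\max\{1/(2C_0),\ \lambda-2C_0\}\ge c_0\lambda.$$
The formula for $\rho$ shows that $|u|=(\lambda-|\eta|)/(\tau\theta)$ whenever $0<|\eta|<\lambda$. On every pair, $u$ and $\eta$ are nonnegative multiples of the same vector. Hence $\langle u,\eta\rangle\ge c_1\lambda N^3$, which contradicts (A.9) for small $\delta$. □

**Proof of Theorem 2.** If $\Gamma<\lambda<\Delta$, the core is empty and Theorem 1 gives success. If $\lambda<\min(\Gamma,\Delta)$ is regular, the limit in (3) is positive and Theorem 1 gives failure. If $\lambda>\Delta$, then by (A.5) order $N^2$ pairs of $\hat\beta^{or}$ have distance $\Delta+o(1)$. Also $|Y|$ is bounded by a constant with probability tending to one. Lemma 5(ii), with $\beta^*=\hat\beta^{or}$, gives failure.

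If all $v_{ab}=v$, then (4) gives $\Gamma^2=2v$, and (A.3) gives $d_0^2\to2v$ in probability. Fix $\lambda_0\in(\Delta,\sqrt{2v})$. On a single event of probability tending to one, Lemma 5(i) covers all $\lambda\le\lambda_0$, and Lemma 5(ii) covers all $\lambda\ge\lambda_0$. □

For Theorem 3, we show that two nearby observation times make the whole fitted curve large. Let $b_1,\dots,b_p$ be the unscaled B-splines. They are nonnegative and sum to one, and $b_l$ is supported within $C/p$ of $l/p$. The null space of $D$ consists of the linear sequences, and $\sum_ll\,b_l$ is strictly increasing. Hence $A_{ij}$ is almost surely invertible under (T2).

**Lemma 6.** *Under (T2), there is $c_0>0$ such that, for each sufficiently small fixed $\nu>0$ and all large $p$,*
$$\Pr\big(\|A_{ij}^{-1}U_{ij}^\top\epsilon_{ij}\|\ge c_0/\nu\big)\ge c_0\nu.$$

**Proof.** Drop the indices $i,j$. Consider the event on which $\nu\le t_2-t_1\le2\nu$, all other pairs of times are at least $1/(4n)$ apart, $\max_k|\epsilon_k|\le1$, and $\epsilon_2-\epsilon_1\ge1$. Its probability is at least a constant multiple of $\nu$.

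For $\alpha\in\mathbb R^p$, put
$$f_\alpha=\sum_l\alpha_lb_l,\qquad J(\alpha)=p^3\sum_l(\alpha_{l+1}-2\alpha_l+\alpha_{l-1})^2.$$
The vector $\hat\alpha=p^{1/2}A^{-1}U^\top\epsilon$ minimizes $\sum_k\{\epsilon_k-f_\alpha(t_k)\}^2+\gamma_1p^{-4}J(\alpha)$.

We first construct a smooth exact interpolant. For $y\in\mathbb R^n$, let $I_y$ be the polynomial of degree less than $n$ with $I_y(t_k)=y_k$. By Lagrange's formula, its first two derivatives are bounded by $C\|y\|_\infty/\nu$ on our event. The coefficients $\alpha_l=I_y(l/p)$ therefore satisfy
$$\|f_\alpha-I_y\|_\infty\le C\|y\|_\infty/(\nu p),\qquad J(\alpha)\le C\|y\|^2_\infty/\nu^2.$$
For large $p$, the linear map $y\mapsto(f_\alpha(t_k))_k$ is within $1/2$ of the identity in the $\ell_\infty$ operator norm. So some $y$ with $\|y\|_\infty\le2$ gives $f_\alpha(t_k)=\epsilon_k$ for all $k$.

Comparison with this interpolant shows that $J(\hat\alpha)\le C/\nu^2$ and that the residual sum of squares is at most $Cp^{-4}/\nu^2$. Thus $f_{\hat\alpha}(t_2)-f_{\hat\alpha}(t_1)\ge1/2$ for large $p$. These two values are convex combinations of coefficients whose indices differ by at most $3\nu p$. Hence some slope $\psi_l=p(\hat\alpha_{l+1}-\hat\alpha_l)$ has $|\psi_l|\ge1/(6\nu)$. By the Cauchy–Schwarz inequality,
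$$|\psi_{l'}-\psi_l|\le\{J(\hat\alpha)\,|l'-l|/p\}^{1/2}.$$
So on a run of at least $c_1p$ consecutive indices, with $c_1$ independent of $\nu$, the slopes have one sign and magnitude at least $1/(12\nu)$. A monotone sequence of $k$ numbers with gaps at least $g$ has sum of squares at least $g^2k(k^2-1)/12$. It follows that $p^{-1}\|\hat\alpha\|^2\ge c_0^2/\nu^2$. □

**Proof of Theorem 3.** The difference between the initial fits of two distinct curves has the form $X+Z$. Here $X=A_{ij}^{-1}U_{ij}^\top\epsilon_{ij}$, and $Z$ does not involve $\epsilon_{ij}$. By symmetry of the errors, $X+Z$ and $-X+Z$ have the same law. At least one of them has norm at least $\|X\|$. Lemma 6 therefore gives
$$\Pr(\|X+Z\|\ge c_0/\nu)\ge c_0\nu/2.$$
Apply Hoeffding's inequality and a union bound over pairs. With probability tending to one, every two rows and every two columns differ by at least $c_0/\nu$ in at least a fraction $c_0\nu/4$ of their entries. Thus $d_0^2\ge c_0^3/(4\nu)$. Since $\nu$ is arbitrarily small, $d_0\to\infty$ in probability. Lemma 5(i) now gives the last assertion of the theorem.

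Let $\beta^*_{ij}$ be the coefficient vector of the $L^2$ projection of $g_{a(i)b(j)}$ onto the spline space. These projections converge to the true curves. The stability of B-splines [7, Theorem 5.4.2] gives
$$C^{-1}\|\alpha\|\le\Big\|p^{1/2}\sum_l\alpha_lb_l\Big\|_{L^2}\le C\|\alpha\|.\tag{A.10}$$
Hence there is a constant $C_0$ such that, for large $N$, $|\beta^*|\le C_0$ and at least $N^2/C_0$ pairs of rows of $\beta^*$ have distance in $[1/C_0,C_0]$. Enlarging $C_0$, we also have $|Y|\le C_0$ with probability tending to one.

On the further event $d_0\ge C_0+1$, Lemma 5(i) covers all $\lambda\le C_0+1$, and Lemma 5(ii) covers all larger $\lambda$. So $|\hat\beta-\beta^*|$ is bounded below by a positive constant whenever the algorithm stops. By Pythagoras' theorem and (A.10), the average integrated squared error is at least $C^{-2}|\hat\beta-\beta^*|^2$. □

## References

[1] V. Batagelj, M. Zaveršnik, Fast algorithms for determining (generalized) core groups in social networks, Adv. Data Anal. Classif. 5 (2011) 129–145.

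[2] M. Bayati, A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Trans. Inform. Theory 57 (2011) 764–785.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers, Found. Trends Mach. Learn. 3 (2011) 1–122.

[4] F. Bunea, C. Giraud, X. Luo, M. Royer, N. Verzelen, Model assisted variable clustering: minimax-optimal recovery and algorithms, Ann. Statist. 48 (2020) 111–137.

[5] B. Cai, Y. Chen, K. Fang, X. Lin, Fused spatial latent block models for co-clustering, arXiv:2606.04495, 2026.

[6] E.C. Chi, G.I. Allen, R.G. Baraniuk, Convex biclustering, Biometrics 73 (2017) 10–19.

[7] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, Berlin, 1993.

[8] J. Eckstein, D.P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992) 293–318.

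[9] J. Fan, L. Xue, H. Zou, Strong oracle optimality of folded concave penalized estimation, Ann. Statist. 42 (2014) 819–849.

[10] K. Fang, Y. Chen, S. Ma, Q. Zhang, Biclustering analysis of functionals via penalized fusion, J. Multivariate Anal. 189 (2022) 104874.

[11] P. Hall, J.S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. R. Stat. Soc. Ser. B 67 (2005) 427–444.

[12] S. Ma, J. Huang, A concave pairwise fusion approach to subgroup analysis, J. Amer. Statist. Assoc. 112 (2017) 410–423.

[13] S. Rosen, E.C. Chi, J. Xu, Biconvex biclustering, arXiv:2604.03936, 2026.

[14] S.B. Seidman, Network structure and minimum degree, Social Networks 5 (1983) 269–287.

[15] B.G. Stokell, R.D. Shah, R.J. Tibshirani, Modelling high-dimensional categorical data using nonconvex fusion penalties, J. R. Stat. Soc. Ser. B 83 (2021) 579–611.

[16] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010) 894–942.

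[17] X. Zhu, A. Qu, Cluster analysis of longitudinal profiles with subgroups, Electron. J. Stat. 12 (2018) 171–193.

[18] H. Zou, R. Li, One-step sparse estimates in nonconcave penalized likelihood models, Ann. Statist. 36 (2008) 1509–1533.
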